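\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bc}{{\bm c}}
\newcommand{\opt}{{\bm a^*}}

\title{A Short Regret Proof for Cooperative Multiplayer Bandits\\ with Noisy Rewards and No Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{mUCB-Intervals}, the algorithm of Chang and Lu for a team of bandit players who see each other's actions but not each other's rewards. We give one half-page proof of both its $O(\log T\sum_\ba 1/\Delta_\ba)$ gap-dependent regret and its $O(\sqrt{NT\log T})$ gap-independent regret, where $N$ is the number of joint actions. The proof leaves the algorithm unchanged, applies Hoeffding's inequality once, and never compares the pull counts of two arms. It covers every interval scale $\gamma>0$, with the confidence parameter $\delta$ chosen in terms of $\gamma$. The original choices of $\delta$ need correcting, because they give polynomial regret for small $\gamma$. In a supplementary result we locate the interval width at which the gap-dependent bound stops being true.
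\end{abstract}

\section{Introduction}

In a stochastic Multi-armed Bandit (MAB), a learner repeatedly pulls one of several arms whose reward distributions are unknown. Its \emph{regret} is the expected reward lost by not always pulling the best arm. Over $T$ rounds, the benchmark for a good policy is regret of order $\log T$ \cite{lai}.

Chang, Jafarnia-Jahromi and Jain \cite{cjj} studied a cooperative version in which each player controls one coordinate of a joint arm and no messages can be sent. Under \emph{reward asymmetry}, the joint arm is public but each player draws a private reward, so the players can disagree about which arm is best. Chang and Lu \cite{cl} proposed \texttt{mUCB-Intervals} for this setting. The team cycles through a list of candidate arms, and a player who finds the current candidate inferior removes it from the list by visibly refusing to play it.

These refusals complicate the analysis. Each one pulls some other joint arm out of turn, so the candidates need not have nearly equal sample sizes, as the usual proof for elimination algorithms assumes.

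\paragraph{Our Contributions}
We observe that sample sizes need not be compared. After $s$ passes through the list, every remaining candidate has \emph{at least} $s$ samples, and pulls out of turn can only shorten its interval. If $m_\ba$ counts only the pulls of $\ba$ made in turn, after the first, this gives $m_\ba\Delta_\ba^2=O(\log T)$. Both regret bounds of \cite{cl} follow from that inequality, with explicit constants (Theorems \ref{thm:gap} and \ref{thm:nogap}).

Read literally, the statements in \cite{cl} are false in two respects, and we prove corrected versions. First, for the bounds to hold at every $\gamma>0$, the choice $\delta=T^{-2/\gamma}$ in the original proof must change; $\delta=T^{-2/\gamma^2}$ works. Second, the $K$ in the gap-independent bound must count joint arms. Section \ref{sec:example} gives counterexamples for both points. Theorem \ref{thm:range}, which the short proof does not use, describes what happens if one keeps the original $\delta$.

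\paragraph{Related Work.}
The algorithm is a multiplayer form of successive elimination, due to Even-Dar, Mannor and Mansour \cite{emm}, who also organize it in passes. The single good event, the bound on a gap by two overlapping intervals, and the use of convexity for the gap-independent bound are standard for one player. We take them from Slivkins \cite[Chapter 1]{slivkins}.

The closest multiplayer proof, and the shortest we know, is that of Feng et al.\ \cite[Lemma 1 and Theorem 2]{feng} for a heavy-tailed variant. They balance the sample sizes by changing the algorithm: rewards of refusal rounds are discarded, and removals wait until the end of a pass. Charging one round to each removal, as we do, appears there. Nguyen, Parada and Chang \cite{nguyen} keep those rewards in a variant for Bernoulli arms, and give a longer analysis aimed at Kullback--Leibler constants. Chang and Karthik \cite{ck} apply the algorithm in metric spaces.

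The constant $1/2$ in Theorem \ref{thm:range} is known to be critical for single-player UCB \cite{ams,bubeck,salomon}. We borrow the peeling argument of those works, and our hard instance extends one in \cite{salomon}.

\section{Preliminary}

We use the model of \cite{cl}. There are $M$ players with $K\ge2$ arms each, hence $N=K^M$ joint arms, and a known horizon $T\ge2$. In round $t$ the players simultaneously choose the coordinates of a joint arm $\ba_t$. Everyone then sees $\ba_t$, and each player privately receives an independent reward from a distribution $F_{\ba_t}$ on $[0,1]$. A strategy may be agreed on before the first round, but nothing is communicated afterwards.

Let $\mu_\ba$ be the mean of $F_\ba$. Fix an arm $\opt$ with the largest mean $\mu^*$; it need not be unique. Write
\[
\Delta_\ba=\mu^*-\mu_\ba\in[0,1],\qquad H=\sum_{\ba:\,\Delta_\ba>0}\frac1{\Delta_\ba}.
\]
Given $\ba_t$, a reward in round $t$ has mean $\mu_{\ba_t}$. The expected regret of every player is therefore
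\[
R_T=\mathbb E\sum_{t=1}^T\Delta_{\ba_t}.
\]
We may draw in advance $T$ rewards for each player $i$ and arm $\ba$, and reveal the $n$th at the $n$th pull of $\ba$. Let $\hat\mu^i_\ba(n)$ be the average of the first $n$. Logarithms are natural unless a base is shown.

\section{Main Results}

The algorithm has parameters $\gamma>0$ and $\delta\in(0,1)$. After $n$ pulls of $\ba$, player $i$ holds the interval
\[
I^i_\ba=\Bigl(\hat\mu^i_\ba(n)-\sqrt{L/n},\ \hat\mu^i_\ba(n)+\sqrt{L/n}\Bigr),
\qquad L=\gamma^2\log(1/\delta).
\]
Thus $\gamma$ and $\delta$ matter only through $L$, and we write $L=\alpha\log T$. Player $i$ \emph{objects} to an arm $\bc$ if some interval lies entirely above that of $\bc$, that is, if $\inf I^i_\bb\ge\sup I^i_\bc$ for some joint arm $\bb$. Algorithm \ref{algo} is the algorithm of \cite{cl}, with its rounds grouped into passes that we call \emph{sweeps}.

\begin{algorithm}[ht]
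\caption{\texttt{mUCB-Intervals} \cite{cl}, stopped after $T$ rounds}\label{algo}
Agree on an order of the joint arms, and put all of them in the \emph{desired set}\;
Sweep $0$: pull every joint arm once\;
\For{sweep $s=1,2,\dots$}{
\For{each arm $\bc$ of the desired set, in order}{
A player $i$ who objects to $\bc$ pulls any arm but $\bc[i]$; the others pull their coordinates of $\bc$\;
Everyone updates the interval of the joint arm actually pulled\;
If that arm is $\bc$, call $\bc$ \emph{accepted}; otherwise delete $\bc$ from the desired set\;
}}
\end{algorithm}

The desired set is determined by the public actions, so it is common to all players. Should it become empty, a case not specified in \cite{cl}, we allow arbitrary play.

\subsection{Examples}\label{sec:example}

\paragraph{Pull counts are not balanced.}
Take $M=2$ and $K=3$, and let an objecting player pull its lowest-numbered permitted arm. Give $(3,3)$ the constant reward $1$, give $(1,1)$ the constant reward $1-x$, and give the other arms reward $0$. The zero arms are deleted by sweep $\lceil4L\rceil$, which $(1,1)$ survives if $x>0$ is small. The players always object together, so deleting $(2,2)$, $(2,3)$ and $(3,2)$ pulls $(1,1)$ three extra times. No deletion pulls $(3,3)$. Hence a desired arm can lead the optimal arm by three pulls, whereas the proof in \cite{cl} assumes a lead of at most one.

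\paragraph{Narrow intervals fail.}
Take $M=K=2$. Let $\opt$ be Bernoulli$(3/4)$, let the other arms always pay $1/2$, and put $n=\lceil16L\rceil$. With probability $16^{-n}$, the first $n$ rewards of $\opt$ are $0$ for both players. Then $\opt$ is deleted by sweep $n$, when all radii are at most $1/4$, and no other arm is ever deleted. So for large $T$,
\[
R_T\ge 16^{-n}\,\frac{T-n}{4}\ge\frac{T-n}{64}\,T^{-45\alpha}.
\]
In \cite{cl}, $\delta$ is $T^{-2}$ in the description of the algorithm and $T^{-2/\gamma}$ in the proof. These give $\alpha=2\gamma^2$ and $\alpha=2\gamma$, so under either choice the regret is polynomial for small $\gamma$.

\paragraph{Joint arms must be counted.}
Let one joint arm pay $1$ and the rest pay $0$. At $T=N$ the regret is $N-1$. For $M\ge2$ and $K\to\infty$, this is not $O(\sqrt{KT\log T})$.

\subsection{Discussion}

The proof in \cite{cl} has two kinds of good event with separate tail estimates, a comparison of pull counts, and a sample threshold containing a constant to be tuned. It then splits the arms by gap to get the second bound. The proof in \cite{feng} has one kind of good event, but needs a modified algorithm and an induction on its pull counts, and gives only a gap-dependent bound. The proof in \cite{nguyen} adds to the good event two random counts, each with its own tail estimate.

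Here the sweep number does two jobs: it bounds the sample sizes from below, and it counts how often an arm has been accepted. No lemma about pull counts is then needed, and nothing has to be tuned. The argument is also indifferent to which arm an objecting player pulls and to ties between optimal arms.

\subsection{Regret Bounds}

\begin{theorem}\label{thm:gap}
Let $\gamma>0$ and $\delta\le T^{-1/\gamma^2}$, that is, $L\ge\log T$. Then Algorithm \ref{algo} satisfies
\[
R_T\le(16L+2)H+2MN.
\]
If $L\ge2\log T$, the term $2MN$ can be replaced by $1$.
\end{theorem}

\begin{theorem}\label{thm:nogap}
If $L\ge\log T$, then Algorithm \ref{algo} satisfies $R_T\le7\sqrt{NTL}$.
\end{theorem}

In particular, for every $\gamma>0$ the choice $\delta=T^{-2/\gamma^2}$ gives
\[
R_T\le(32\log T+2)\sum_{\ba:\,\Delta_\ba>0}\frac1{\Delta_\ba}+1
\qquad\text{and}\qquad R_T\le10\sqrt{NT\log T}.
\]
These are the two bounds of \cite{cl}, with $1$ in place of the additive term $MK^2$. The next result concerns narrower intervals.

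\begin{theorem}\label{thm:range}
Let $L=\alpha\log T$ with $\alpha>0$ fixed.
\begin{enumerate}
\item[(a)] If $\alpha>1/2$, then $R_T=O(H\log T+MN)$ and $R_T=O(\sqrt{NT\log T})$, with constants depending only on $\alpha$.
\item[(b)] If $\alpha\ge1/2$ and the optimal arm is unique, then $R_T=O(HL)$, with an absolute constant.
\item[(c)] Let $\alpha<1/2$ and fix $M$. Suppose the order is lexicographic and objecting players pull their lowest-numbered permitted arm. Then there is $\kappa>0$ such that, for every large $T$, some instance with a unique optimal arm has $N,H=O(\log T)$ and $R_T\ge T^\kappa$.
\end{enumerate}
\end{theorem}

So the bound $O(H\log T+MK^2)$ of \cite{cl}, taken uniformly over instances with a unique optimal arm and over the choices left open in Algorithm \ref{algo}, is true exactly when $\alpha\ge1/2$. In terms of $\gamma$:
\begin{center}
\begin{tabular}{lll}
\toprule
Choice of $\delta$ & Theorems \ref{thm:gap} and \ref{thm:nogap} apply & That bound is true\\
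\midrule
$T^{-2/\gamma^2}$ & for all $\gamma>0$ & for all $\gamma>0$\\
$T^{-2/\gamma}$ (proof in \cite{cl}) & for $\gamma\ge1/2$ & exactly for $\gamma\ge1/4$\\
$T^{-2}$ (text of \cite{cl}) & for $\gamma\ge1/\sqrt2$ & exactly for $\gamma\ge1/2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

If $T<N$, no arm is pulled twice, so $R_T\le\min\{H,\sqrt{NT}\}$ and all our upper bounds hold. We therefore assume $T\ge N$, which gives $2M\le2^M\le N\le T$.

\subsection{The short proof}

The only outside result we need is Hoeffding's inequality.

\begin{lemma}[{\cite[Theorem 1]{hoeffding}}]\label{lem:hoeffding}
If $\hat\mu$ is the average of $n$ independent $[0,1]$-valued variables with mean $\mu$, then $P(|\hat\mu-\mu|\ge\epsilon)\le2e^{-2n\epsilon^2}$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $G$ be the event that $|\hat\mu^i_\ba(n)-\mu_\ba|<\sqrt{L/n}$ for all $i$, $\ba$ and $n\le T$. By Lemma \ref{lem:hoeffding} and a union bound, its complement contributes to $R_T$ at most
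\begin{equation}\label{eq:bad}
T\,P(G^c)\le2MNT^2e^{-2L}.
\end{equation}
This is at most $2MN$ if $L\ge\log T$, and at most $2MN/T^2\le1$ if $L\ge2\log T$.

On $G$ every interval contains its mean, so nobody ever objects to an optimal arm. Suppose $\ba$ is accepted in sweep $s$. Both $\ba$ and $\opt$ were pulled in each of the sweeps $0,\dots,s-1$, so their intervals have length at most $2\sqrt{L/s}$. Since player $1$ did not object,
\begin{equation}\label{eq:overlap}
\mu^*-2\sqrt{L/s}<\inf I^1_\opt<\sup I^1_\ba<\mu_\ba+2\sqrt{L/s},
\end{equation}
and so $s\Delta_\ba^2\le16L$. An arm accepted $m_\ba$ times in all is accepted in sweeps $1,\dots,m_\ba$. Hence
\begin{equation}\label{eq:key}
m_\ba\Delta_\ba^2\le16L.
\end{equation}
The only other rounds with a cost are the initial pull and the deletion of each suboptimal arm. Each costs at most $1$, whatever is pulled. Thus on $G$,
\begin{equation}\label{eq:sum}
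\sum_{t=1}^T\Delta_{\ba_t}\le\sum_{\ba:\,\Delta_\ba>0}(m_\ba\Delta_\ba+2)\le(16L+2)H.
\end{equation}
Adding \eqref{eq:bad} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogap}]
On $G$, Cauchy--Schwarz and \eqref{eq:key} give
\[
\sum_\ba m_\ba\Delta_\ba\le\Bigl(\sum_\ba m_\ba\Bigr)^{1/2}\Bigl(\sum_\ba m_\ba\Delta_\ba^2\Bigr)^{1/2}\le4\sqrt{NTL}.
\]
The remaining terms in \eqref{eq:sum} and \eqref{eq:bad} total at most $2N+2MN\le4N\log_2T\le6NL$. Since also $R_T\le T$,
\[
R_T\le4\sqrt{NTL}+\min\{T,6NL\}\le(4+\sqrt6)\sqrt{NTL}.\qedhere
\]
\end{proof}

The same proofs cover unbounded $1$-subgaussian rewards with means in $[0,1]$. The factor $e^{-2L}$ in \eqref{eq:bad} becomes $e^{-L/2}$, so the lower bounds required of $L$ are multiplied by four.

\subsection{Supplement: narrower intervals}

Parts (a) and (b) of Theorem \ref{thm:range} replace the union bound over $n$ by a maximal inequality. Covering a curved boundary by straight lines, as we do, is a standard device; see \cite{howard}.

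\begin{lemma}\label{lem:line}
Let $S_n=\sum_{j\le n}(X_j-\mu)$, where the $X_j\in[0,1]$ are independent with mean $\mu$. For all $u,v>0$,
\[
P(\exists n:\ |S_n|\ge u+vn)\le2e^{-8uv}.
\]
In particular, $P(\exists n\le m:\ |S_n|\ge y)\le2e^{-2y^2/m}$ for all $y,m>0$.
\end{lemma}

\begin{proof}
Since $\mathbb Ee^{\lambda(X_j-\mu)}\le e^{\lambda^2/8}$ for real $\lambda$ \cite{hoeffding}, both processes $\exp(8v(\pm S_n-vn))$ are nonnegative supermartingales starting at $1$. By Ville's inequality \cite{ville}, such a process reaches a level $z$ with probability at most $1/z$. Take $z=e^{8uv}$. For the second claim take $u=y/2$ and $v=y/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
For a given player and arm, write $S_n=n(\hat\mu^i_\ba(n)-\mu_\ba)$.

\smallskip\noindent
\emph{(a)} Put $\rho=\sqrt{2\alpha}>1$, and cover $[1,T]$ by at most $1+\log_\rho T$ blocks $[\rho^k,\rho^{k+1})$. A violation of $G$ in block $k$ requires $|S_n|\ge\sqrt{L\rho^k}$ for some $n\le\rho^{k+1}$. By Lemma \ref{lem:line}, this has probability at most $2e^{-2L/\rho}=2T^{-\rho}$ for each player and arm. Hence
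\[
T\,P(G^c)\le2MN(1+\log_\rho T)\,T^{1-\rho}=O(MN).
\]
Use this in place of \eqref{eq:bad} in the two proofs above.

\smallskip\noindent
\emph{(b)} Put $x_\ba=\Delta_\ba/4$ for $\ba\ne\opt$, and let $x_\opt$ be the least of these numbers. Define $G'$ like $G$, with tolerance $\sqrt{L/n}+x_\ba$. On $G'$, for all $i$ and $\ba\neq\opt$,
\[
\inf I^i_\ba<\mu_\ba+x_\ba<\mu^*-x_\opt<\sup I^i_\opt,
\]
so $\opt$ is never deleted. The two ends of \eqref{eq:overlap} move outwards by $x_\opt+x_\ba\le\Delta_\ba/2$ in total. So $m_\ba\Delta_\ba^2\le64L$, and as in \eqref{eq:sum} the regret on $G'$ is at most $(64L+2)H$.

Now suppose $|S_n|\ge\sqrt{Ln}+x_\ba n$. Then $L<n$, because $|S_n|\le n$. Round $\frac12\sqrt{L/n}$ up to a multiple $v$ of $x_\ba$. Then $0<v<1$ and $L/(4v)+vn\le\sqrt{Ln}+x_\ba n\le|S_n|$. There are at most $1/x_\ba$ possible values of $v$, and by Lemma \ref{lem:line} each of these lines is reached with probability at most $2e^{-2L}\le2/T$. So the complement of $G'$ contributes at most $2M\sum_\ba1/x_\ba\le16MH$. This is $O(HL)$, since $M\le\log_2T$.

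\smallskip\noindent
\emph{(c)} Fix $x\in(0,1/10)$, put $n=\lceil L/x^2\rceil$, and take $T$ large. Let $K\ge3$ be least with $(K-1)^M-1\ge L/x^4$. Let $\opt=(3,\dots,3)$ be Bernoulli$(1/2)$, let $\bb=(1,\dots,1)$ always pay $\frac12-x^2$, and let all other arms pay $0$. Then $N$ and $H$ are $O(\log T)$. Let $E$ be the event that for all $k\le n$,
\[
\hat\mu^1_\opt(k)\le\tfrac12-x-2x^2
\qquad\text{and}\qquad
\hat\mu^i_\opt(k)\le\tfrac12-x^2\quad(i\ge2).
\]

We claim that on $E$ the arm $\opt$ is pulled at most $n$ times. It is never pulled out of turn, because an objecting player pulls $1$ or $2$. While $\opt$ has at most $n$ pulls, no interval has a higher center than that of $\bb$, so $\bb$ stays desired. As $\bb$ is first in the order, it has at least as many pulls as $\opt$, and hence $\inf I^i_\opt\le\inf I^i_\bb$ for all $i$. A player therefore objects to a zero arm exactly when the interval of $\bb$ lies above it. This condition is the same for all players.

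All zero arms are deleted by the end of sweep $n-1$, since $2\sqrt{L/(n-1)}\le2\sqrt2\,x<\mu_\bb$. Of these, $(K-1)^M-1$ have no coordinate equal to $1$, and deleting each of them pulls $\bb$. So in sweep $n$ the radius of $\bb$ is at most $x^2$. If $\opt$ is still desired, its radius is at most $x$, and
\[
\sup I^1_\opt\le\tfrac12-2x^2\le\inf I^1_\bb.
\]
It is then deleted, which proves the claim. Consequently $R_T\ge x^2(T-n)P(E)$.

To bound $P(E)$ we use the cycle argument of \cite{dm}. Every binary string has a cyclic shift whose running averages never exceed its overall average: start just after a maximum of the centered partial sums. So for fixed $y\in(0,1/4)$, all running averages of $n$ fair bits are at most $\frac12-y$ with probability at least
\[
\frac1n\binom{n}{\lfloor(\frac12-y)n\rfloor}2^{-n}=\exp\bigl(-n(2y^2+O(y^4))-o(n)\bigr),
\]
by Stirling's formula. Take $y=x+2x^2$ for player $1$ and $y=x^2$ for the others. Independence gives $P(E)\ge T^{-2\alpha-O(x)-o(1)}$, where the constant in $O(x)$ depends only on $M$. As $2\alpha<1$, a small enough $x$ completes the proof.
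\end{proof}

\section{Conclusions and Future work}

Both regret bounds for \texttt{mUCB-Intervals} follow from one fact: on the good event, an arm accepted in sweep $s$ has gap at most $4\sqrt{L/s}$. The multiplayer setting adds only a union bound over the players and one round for each deletion. The intervals cannot be arbitrarily narrow, and the gap-dependent bound has its threshold at $\gamma^2\log(1/\delta)=\frac12\log T$. We have not treated tied optimal arms exactly at this threshold. Nor have we located the thresholds for the gap-independent bound or for a single fixed instance, which may be lower.

\begin{thebibliography}{99}

\bibitem{ams} J.-Y. Audibert, R. Munos and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem{bubeck} S. Bubeck. \emph{Jeux de bandits et fondations du clustering}. PhD thesis, Universit\'e Lille 1, 2010.

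\bibitem{cjj} W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. In \emph{IEEE Conference on Decision and Control}, pages 7248--7253, 2022.

\bibitem{ck} W. Chang and A. Karthik. Multiplayer information asymmetric bandits in metric spaces. arXiv:2503.08004, 2025.

\bibitem{cl} W. Chang and Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.

\bibitem{dm} A. Dvoretzky and T. Motzkin. A problem of arrangements. \emph{Duke Mathematical Journal}, 14(2):305--313, 1947.

\bibitem{emm} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{feng} D. Feng, R. Parada, L. Jiang, S. Yi and W. Chang. Robust multi-agent bandits with heavy-tailed rewards and information asymmetry. arXiv:2608.10529, 2026.

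\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{nguyen} K. Nguyen, R. Parada and W. Chang. Improved multiplayer bandit algorithms for Bernoulli rewards. arXiv:2609.26213, 2026.

\bibitem{salomon} A. Salomon, J.-Y. Audibert and I. El Alaoui. Regret lower bounds and extended Upper Confidence Bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827, 2011.

\bibitem{slivkins} A. Slivkins. Introduction to multi-armed bandits. \emph{Foundations and Trends in Machine Learning}, 12(1--2), 2019. arXiv:1904.07272.

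\bibitem{ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
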